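\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theo}{Theorem}
\newtheorem{problem}[theo]{Problem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newcommand{\A}{\mathrm{A}}

\begin{document}

\title{The Exact Minimum Update Rate for Safe Asynchronous Consensus of Single Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how often single-integrator agents must communicate in order to hold their local disagreements safely within a bound $\alpha$. The inputs are bounded by $\beta$, the graph is fixed, undirected and connected with $|E|$ edges, and there are no delays. Each agent fixes its next update instant in advance and may announce it. A protocol is \emph{safe} if a disagreement that is within the bound stays there, whatever admissible inputs the neighbours choose at their later updates. The max-min protocol of Sawant, Chakraborty and Pal is safe. It makes $2|E|\beta/\alpha$ updates per unit time, reaches the bound within twice the minimum consensus time $T^{\ast}$, and was claimed to minimize communication. We prove that the minimum long-run rate of a safe protocol that reaches the bound is exactly $|E|\beta/\alpha$, on every graph. A closed form distributed protocol attains this rate with the same deadline $2T^{\ast}$. We also find the trade-off between rate and time. Up to an additive time that depends on the diameter but not on the initial condition, a safe protocol can guarantee the rate $\rho|E|\beta/\alpha$ and the time $\gamma T^{\ast}$ if and only if $\rho\ge1$, $\gamma\ge1$ and $\rho\gamma\ge2$. The lower bounds hold even if all updates are planned centrally.
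\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-agent system (MAS), every transmission uses energy and channel time. Event-triggered and self-triggered consensus protocols therefore let the agents communicate only at isolated instants \cite{DFJ}, \cite{NGC}. Their analysis usually ends with a positive bound on the time between updates. Such a bound says how much communication is enough for one protocol. It does not say how much is necessary.

Sawant, Chakraborty and Pal \cite{SCP} posed the second question as an explicit optimization. Single integrators with inputs bounded by $\beta$ must bring all local disagreements into $[-\alpha,\alpha]$ by a deadline, with as few updates as possible. Let $D$ be the spread of the initial states, and let $T^{\ast}=D/(2\beta)$ be the minimum time for exact consensus. In Protocol I of \cite{SCP}, an agent with $n_i$ neighbours whose disagreement is within the bound waits $\alpha/(\beta n_i)$ between updates. This is the longest wait for which the bound is kept against all admissible inputs of the neighbours. The protocol meets the deadline $2T^{\ast}$, and \cite[Theorem 14]{SCP} asserts that no feasible protocol makes fewer updates. Deadlines between $T^{\ast}$ and $2T^{\ast}$ were set aside there for tractability.

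Waiting times inversely proportional to the degree also occur in the ternary controllers of \cite{DPF}. In cloud-supported coordination \cite{Adaldo15}, \cite{Adaldo18}, \cite{BNP}, an agent publishes its input together with its next access time, so that only its later motion is uncertain. Team-triggered control \cite{NC} uses more general promises about future states. These works prove convergence and exclude Zeno behaviour. We are not aware of earlier work that finds the exact minimum update rate in such a model.

We find this minimum for protocols that give the worst-case guarantee of \cite{SCP}. We call them \emph{safe} (Definition \ref{def:safe}). The starting point is a counting identity. For each edge and each time instant, one end of the edge fixed its input for that instant before the other end did. Only the first of the two had to guard against an unknown input. The total uncertainty in the network is thus the same for every schedule, whereas Protocol I pays for it at both ends of each edge.

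We prove the following results.
\begin{enumerate}
\item On every connected graph and from every initial condition, the minimum long-run update rate of a safe protocol that reaches the bound is $|E|\beta/\alpha$. This is half the rate of Protocol I (Theorem \ref{th:rate}).
\item A distributed protocol attains this rate and meets the deadline $2T^{\ast}$. For this deadline and every connected graph with $n$ nodes, the best worst-case cost of a safe protocol lies between $(1-4/n)|E|D/\alpha$ and $|E|D/\alpha+2n$ (Theorem \ref{th:cost}). Hence the optimality claims \cite[Theorems 14 and 16]{SCP} fail once agents may announce their next update instants.
\item No other deadline lowers the worst case over graphs. On suitable graphs of diameter two, safe protocols need almost $|E|D/\alpha$ updates to reach the bound. This remains true if agents may announce set-valued promises (Theorem \ref{th:deadline}).
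\item Up to an additive time depending on the diameter, the rate $\rho|E|\beta/\alpha$ and the time $\gamma T^{\ast}$ can be guaranteed safely if and only if $\rho\ge1$, $\gamma\ge1$ and $\rho\gamma\ge2$ (Theorem \ref{th:tradeoff}).
\end{enumerate}
Protocol I has $(\rho,\gamma)=(2,2)$. Within the safe class, one can therefore halve either its rate or its time, but not both. In particular, $2T^{\ast}$ is the best deadline compatible with the minimum rate. No lower bound is claimed for protocols that are not safe.

Several ingredients come from earlier work. Predicting a neighbour exactly until its next update, and by a growing interval afterwards, is done in \cite[Section 3]{BNP}. The full-speed rule for large disagreements, the convex hull argument for the time $2T^{\ast}$ and the graph in Theorem \ref{th:deadline} are from \cite{SCP}. Lemma \ref{lem:energy} rests on the classical energy estimate for Gauss--Seidel iteration. Our count over edges is similar in spirit to the proof that a non-terminating chip-firing game needs $|E|$ chips \cite{BLS}.

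Section \ref{sec:prelim} sets up the model. Sections \ref{sec:protocol} and \ref{sec:consensus} give the protocol and its consensus time. Section \ref{sec:opt} proves optimality, and Section \ref{sec:other} treats general deadlines. Section \ref{sec:example} contains examples and Section \ref{sec:conclusion} lists open questions. The longer proofs are in the Appendix.

\section{Preliminaries and Problem formulation}\label{sec:prelim}
\subsection{System description}
Let $G=(V,E)$ be a fixed, simple, undirected and connected graph with $n\ge2$ nodes, diameter $\delta$ and Laplacian $L$. Each edge is counted once. Node $i$ has the neighbour set $S_i$ and the degree $n_i$, so that $\sum_i n_i=2|E|$. Agent $a_i$ obeys
\begin{equation}\label{eq:mas}
\dot x_i(t)=u_i(t),\qquad |u_i(t)|\le\beta .
\end{equation}
Measurable inputs that satisfy this bound, and their trajectories, are called \emph{admissible}. We write $s^+=\max\{s,0\}$ and
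\begin{gather*}
m=\min_i x_i(0),\qquad M=\max_i x_i(0),\\
D=M-m,\qquad T^{\ast}=\frac{D}{2\beta}.
\end{gather*}

\subsection{Consensus}
The \emph{local disagreement} of $a_i$ is
\[
z_i(t)=\sum_{j\in S_i}\big(x_i(t)-x_j(t)\big).
\]
Fix $\alpha>0$. Agent $a_i$ is \emph{inside} at time $t$ if $|z_i(t)|\le\alpha$. The MAS achieves \emph{$\alpha$-consensus by time $T$} if all agents are inside at all times $t\ge T$.

\subsection{Communication model}
As in \cite{SCP}, neighbours exchange their initial states, every agent makes its first update at time $0$, and broadcasts are received without delay and stored. At an update at time $t$, agent $a_i$ reads its stored messages. It then fixes a finite next update instant $t'>t$ and its input on $[t,t')$, and broadcasts both.

The \emph{horizon} $\tau_j$ of $a_j$ is the next update instant that it has most recently announced. Before its first update, $\tau_j=0$. When $a_i$ begins an update at time $t$, we thus have $\tau_i=t$ and $\tau_j\ge t$ for all $j$.

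Updates that fall on the same instant are served one after another, for instance by index. Remark \ref{rem:ties} shows how to do without this convention. An \emph{execution} is a sequence of updates, with finitely many in each bounded interval, together with the resulting trajectories. Its \emph{cost} $C(T)$ is the number of updates of all agents in $[0,T]$. This is the aggregate cost $C_{MAS}$ of \cite{SCP}.

\subsection{Problem formulation}
The protocols of \cite{SCP} are designed to ensure
\begin{equation}\label{eq:inv}
|z_i(s)|\le\alpha\ \Longrightarrow\ |z_i(s')|\le\alpha\quad\text{for all } s'\ge s
\end{equation}
against worst-case neighbours. We take this as the requirement.

\begin{definition}\label{def:safe}
An update of $a_i$ at time $t$, with next update instant $t'$, is \emph{safe} if \eqref{eq:inv} holds on $[t,t']$ for all admissible inputs $u_j$, $j\in S_i$, that agree with the announced ones before $\tau_j$. An execution or a protocol is safe if all of its updates are.
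\end{definition}

A safe agent keeps its guarantee even if its neighbours abandon the protocol at their next updates. In a safe execution, \eqref{eq:inv} holds on $[0,\infty)$. Protocol I is safe, because it ensures \eqref{eq:inv} for all admissible inputs of the neighbours \cite[Lemmas 11 and 12]{SCP}.

\begin{problem}\label{prob}
Among safe protocols that achieve $\alpha$-consensus, find the least long-run update rate, the least worst-case cost up to a given deadline, and the trade-off between rate and deadline.
\end{problem}

Our lower bounds are proved for individual executions. They therefore also cover randomized protocols, and planners that know the graph and all initial states.

\section{Protocol $\A_v$}\label{sec:protocol}
The protocol has one parameter $v\in[0,\beta]$. The choice $v=0$ minimizes the update rate, and larger values improve the guaranteed time. Put
\[
h=\frac{\alpha}{\beta+v}.
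\]
Agent $a_i$ keeps two numbers $m_i$ and $M_i$, both equal to $x_i(0)$ initially. An update at time $t$ has three steps.

\textit{1) Prediction.} The agent replaces $m_i$ by the minimum of $m_i$ and the received values $m_j$. It replaces $M_i$ by the corresponding maximum, and sets $c_i=(m_i+M_i)/2$. For $s\ge t$ it forms
\begin{align}
\bar x(s)&=\frac1{n_i}\sum_{j\in S_i}x_j\big(\min\{s,\tau_j\}\big),\label{eq:xbar}\\
\omega(s)&=\sum_{j\in S_i}(s-\tau_j)^+ .\label{eq:omega}
\end{align}
Both functions are determined by the stored messages. Let $t^{\ast}>t$ be the unique solution of $\omega(t^{\ast})=h$.

\textit{2) Next update instant and input.} The input is a constant $u$ on $[t,t')$.

a) If $|z_i(t)|\le\alpha$, set $t'=t^{\ast}$. Let $\xi$ be the point of
\begin{equation}\label{eq:band}
\Big[\bar x(t')-\frac{v\,\omega(t')}{n_i},\ \bar x(t')+\frac{v\,\omega(t')}{n_i}\Big]
\end{equation}
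nearest to $c_i$. Let $u$ be the point of $[-\beta,\beta]$ nearest to $\big(\xi-x_i(t)\big)/(t'-t)$.

b) If $|z_i(t)|>\alpha$, set $u=-\beta\operatorname{sign}z_i(t)$. Let $t'$ be the first $s\in(t,t^{\ast}]$ at which
\begin{equation}\label{eq:stop}
n_i\,\big|x_i(t)+u(s-t)-\bar x(s)\big|\le v\,\omega(s).
\end{equation}
If there is no such $s$, set $t'=t^{\ast}$. An update with $t'<t^{\ast}$ is called \emph{short}.

\textit{3) Broadcast.} The agent sends $x_i(t)$, $u$, $t'$, $m_i$ and $M_i$.

\begin{remark}\label{rem:closed}
If the horizons of the neighbours are sorted as $\tau_{(1)}\le\dots\le\tau_{(n_i)}$, then
\[
t^{\ast}=\min_{1\le k\le n_i}\frac{h+\tau_{(1)}+\dots+\tau_{(k)}}{k}.
\]
For $v=0$ we have $\xi=\bar x(t')$, so $m_i$ and $M_i$ are not needed. After time $0$, the state $x_i(t)$ can be recovered from earlier messages. Protocol $\A_0$ then needs only the two numbers $u$ and $t'$ per broadcast, as many as Protocol I. No agent needs to know $n$, $G$ or $D$.
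\end{remark}

\section{$\alpha$-consensus under Protocol $\A_v$}\label{sec:consensus}
We first check that the protocol defines a safe execution.

\begin{lemma}\label{lem:safe}
Every update of Protocol $\A_v$ is safe. Each agent makes at most one short update, and all other updates satisfy $t'-t\ge h/n_i$.
\end{lemma}
\begin{proof}
This is proved in Appendix A.
\end{proof}

\begin{theo}\label{th:time}
Let $v\in[0,\beta]$. For every connected graph and every initial condition, Protocol $\A_v$ achieves $\alpha$-consensus by time
\begin{equation}\label{eq:Tv}
T_v=\frac{D}{\beta+v}+\frac{v(\delta+1)h}{\beta}.
\end{equation}
In particular, $T_0=2T^{\ast}$ and $T_\beta=T^{\ast}+(\delta+1)\alpha/(2\beta)$.
\end{theo}
\begin{proof}
This is proved in Appendices B and C.
\end{proof}

\section{Optimality of Protocol $\A_0$}\label{sec:opt}
\subsection{Blind intervals}
Consider an update of $a_i$ with next update instant $t'$, and let $j\in S_i$. The \emph{blind interval} of this update on the edge $\{i,j\}$ is $[\tau_j,t')$, where $\tau_j$ is the horizon of $a_j$ at the moment of the update. It is empty if $\tau_j\ge t'$. During this interval, $a_i$ applies an input that it chose before the input of $a_j$ was fixed. The blind intervals of one update lie in $[t,t')$ and have total length $\omega(t')$.

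\begin{lemma}\label{lem:tile}
In every execution and for every edge $\{i,j\}$, the nonempty blind intervals of the updates of $a_i$ and $a_j$ on this edge partition $[0,\infty)$.
\end{lemma}
\begin{proof}
Follow $\max\{\tau_i,\tau_j\}$ along the execution. It starts at $0$ and tends to infinity. Just before an update of $a_i$ we have $\tau_i\le\tau_j$. The update therefore changes the maximum from $\tau_j$ to $\max\{t',\tau_j\}$, that is, it moves the maximum across exactly its own blind interval. The same holds for $a_j$, and no other update changes the maximum.
\end{proof}

\subsection{Minimum update rate}
\begin{theo}\label{th:rate}
Consider any connected graph and any initial condition.

\noindent 1. Take a safe execution and $0\le t_0\le T$. Let $E_0$ be the set of edges whose two ends are inside at time $t_0$. Then
\begin{equation}\label{eq:lower}
C(T)\ge\frac{|E_0|\,\beta\,(T-t_0)}{\alpha}.
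\end{equation}
2. Under Protocol $\A_v$, for all $T\ge0$,
\begin{equation}\label{eq:upper}
C(T)\le\frac{|E|\,(\beta+v)\,T}{\alpha}+2n .
\end{equation}
Consequently, every safe execution that achieves $\alpha$-consensus has $\liminf_{T\to\infty}C(T)/T\ge|E|\beta/\alpha$, and under Protocol $\A_0$ the ratio $C(T)/T$ converges to this value.
\end{theo}
\begin{proof}
1. Let $a_i$ be inside at $t_0$. Consider one of its updates, at time $t$, with $t'>t_0$. By \eqref{eq:inv}, $a_i$ is inside at time $\max\{t,t_0\}$.

Compare two continuations. In both, each neighbour $a_j$ applies its actual input until $\max\{t_0,\tau_j\}$. Afterwards it applies $\beta$ in the first continuation and $-\beta$ in the second. Both respect the announcements, and both agree with the actual execution until $\max\{t,t_0\}$. By safety, both give $|z_i(t')|\le\alpha$. The two values of $z_i(t')$ differ by $2\beta\sum_{j\in S_i}(t'-\max\{t_0,\tau_j\})^+$. Hence
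\[
\sum_{j\in S_i}\big(t'-\max\{t_0,\tau_j\}\big)^+\le\frac{\alpha}{\beta}.
\]
So the blind intervals of this update have total length at most $\alpha/\beta$ within $[t_0,\infty)$.

By Lemma \ref{lem:tile}, the blind intervals on the edges of $E_0$ have total length $|E_0|(T-t_0)$ within $[t_0,T]$. Only updates in $[0,T]$ of agents that are inside at $t_0$ contribute to this total. This gives \eqref{eq:lower}.

2. For each agent, discard its last update in $[0,T]$ and its short update, if it has one. By Lemma \ref{lem:safe}, at most $2n$ updates are discarded. Each remaining update in $[0,T]$ has blind intervals of total length $h$, all contained in $[0,T]$. By Lemma \ref{lem:tile}, there are at most $|E|T/h$ such updates. This gives \eqref{eq:upper}.

For the last statement, take for $t_0$ a time by which $\alpha$-consensus is achieved, so that $E_0=E$. Under Protocol $\A_0$, such a time exists by Theorem \ref{th:time}.
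\end{proof}

\subsection{Minimum cost for the deadline $2T^{\ast}$}
We now turn to the quantity $C(2T^{\ast})$ that is minimized in \cite{SCP}.

\begin{theo}\label{th:cost}
Let $G$ be any connected graph and let $D>0$.

\noindent 1. From every initial condition of spread $D$, Protocol $\A_0$ achieves $\alpha$-consensus by time $2T^{\ast}$, with
\[
C(2T^{\ast})\le\frac{|E|D}{\alpha}+2n .
\]
2. There is an initial condition of spread $D$ from which every safe execution has
\[
C(2T^{\ast})\ge\Big(1-\frac4n\Big)\frac{|E|D}{\alpha},
\]
and from which Protocol I of \cite{SCP} has
\[
C(2T^{\ast})\ge\Big(2-\frac4n\Big)\frac{|E|D}{\alpha}.
\]
\end{theo}
\begin{proof}
Part 1 follows from Theorem \ref{th:time} and \eqref{eq:upper}, since $2T^{\ast}=D/\beta$.

For part 2, let $p\ne q$ be two nodes with the smallest degrees. Then $n_p+n_q\le4|E|/n$. The vector with entries $1$ at $p$, $-1$ at $q$ and $0$ elsewhere has zero sum. As $G$ is connected, it equals $Lx$ for some non-constant vector $x$. Scale $x$ to have spread $D$ and use it as the initial condition. Then $z_i(0)=0$ for all $i\ne p,q$.

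With $t_0=0$ we get $|E_0|\ge|E|-n_p-n_q$, and \eqref{eq:lower} gives the first bound. Under Protocol I, each $a_i$ with $i\ne p,q$ stays inside and updates with period $\alpha/(\beta n_i)$. It thus makes at least $n_iD/\alpha$ updates in $[0,2T^{\ast}]$. The sum over these agents is $(2|E|-n_p-n_q)D/\alpha$, which gives the second bound.
\end{proof}

\begin{remark}\label{rem:gap}
On every connected graph with $n\ge5$, and for all large $D$, Theorem \ref{th:cost} gives an initial condition on which Protocol $\A_0$ is cheaper than Protocol I. This contradicts \cite[Theorem 14]{SCP} for protocols that announce their update instants. Replacing $\beta$ by $\beta/\gamma$ in both protocols gives the same conclusion for \cite[Theorem 16]{SCP}. The one-step optimization \cite[Lemma 11]{SCP} is correct as posed. However, it treats the inputs of the neighbours as unknown on the whole inter-update interval, although they are already fixed until the horizons $\tau_j$.
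\end{remark}

\begin{remark}\label{rem:ties}
Suppose that simultaneous updates cannot hear each other, and fix $\eta\in(0,1)$. At time $0$, let every agent use $\tau_j=0$ for all its neighbours. At each update, let it decrease $t'$ by a small independent random amount with a continuous distribution, before computing $\xi$. Almost surely, no two updates coincide after time $0$. The proofs of safety and of Theorem \ref{th:time} remain valid when $t'$ is decreased.

Take the decrease so small that $\omega(t')\ge(1-\eta)h$ if the update was not short, and that the strict inequality \eqref{eq:strict}, or its mirror image, survives if it was. The blind intervals of the updates after time $0$ are still disjoint on each edge. Discarding also the $n$ updates at time $0$, we get
\[
C(T)\le\frac{|E|(\beta+v)T}{(1-\eta)\alpha}+3n .
\]
The saving therefore does not rely on serving simultaneous updates in order.
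\end{remark}

\section{General deadlines}\label{sec:other}
The bound \eqref{eq:lower} is proportional to time. It leaves open whether a faster protocol could be cheaper, and whether more informative announcements could help. We now treat both questions.

\subsection{Promises}
In the spirit of \cite{NC}, let each agent maintain a \emph{promise} $\mathcal X_i$, which is a nonempty set of admissible trajectories starting at $x_i(0)$. Before its first update, $\mathcal X_i$ contains all of them. At each update, the agent replaces $\mathcal X_i$ by a subset whose members agree with its actual trajectory on $[0,t']$.

\begin{definition}\label{def:weak}
An execution with promises is \emph{weakly safe} if the following holds after each update of each agent $a_i$. For every choice of trajectories from the current promises of its neighbours, some trajectory in $\mathcal X_i$ makes \eqref{eq:inv} hold on $[0,\infty)$.
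\end{definition}

Every safe execution is weakly safe. To see this, let $\mathcal X_i$ consist of all admissible continuations beyond $\tau_i$. Safety gives \eqref{eq:inv} on $[0,t']$. After $t'$, the admissible input $u_i=n_i^{-1}\sum_{j\in S_i}u_j$ keeps $z_i$ constant.

\subsection{Lower bounds with promises}
For an integer $r\ge2$, let $G_r$ consist of a complete graph on a set $Q$ of $r^2$ nodes, and one further node $1$ joined to a set $B\subset Q$ of $r$ nodes. This is an instance of the graph in \cite[Example 9]{SCP}. It has diameter $2$ and $|E|=\binom{r^2}{2}+r$. Let $x_1(0)=0$ and $x_j(0)=D$ for $j\in Q$.

\begin{theo}\label{th:deadline}
Let $D>0$ and $\epsilon>0$. There is an $r_0$, depending only on $D/\alpha$ and $\epsilon$, such that the following holds for all $r\ge r_0$, $\beta>0$ and $T\ge0$. Every weakly safe execution on $G_r$ from the above initial condition that achieves $\alpha$-consensus by time $T$ has
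\[
C(T)\ge(1-\epsilon)\frac{|E|D}{\alpha}.
\]
\end{theo}
\begin{proof}
This is proved in Appendices D and E.
\end{proof}

Informally, to finish before $2T^{\ast}$ the clique must move towards $a_1$. Moving it safely costs as many updates as the shorter time saves. On regular graphs, promises do not lower the rate of Theorem \ref{th:rate} either.

\begin{theo}\label{th:promise}
If all agents are inside at time $0$, then every weakly safe execution satisfies
\[
C(T)\ge\frac{1}{2n}\Big(\sum_{i}\sqrt{n_i}\Big)^2\,\frac{\beta T}{\alpha},\qquad T\ge0 .
\]
On a regular graph, the right-hand side equals $|E|\beta T/\alpha$.
\end{theo}
\begin{proof}
This is proved in Appendices D and F.
\end{proof}

\subsection{Trade-off between rate and time}
Fix $\alpha$ and $\beta$. Call a pair $(\rho,\gamma)$ of positive numbers \emph{achievable} if there are a safe protocol, a constant $c_0$ and a function $f$ with the following property. For every connected graph and every initial condition, the protocol achieves $\alpha$-consensus by time $\gamma T^{\ast}+f(\delta)$, and
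\begin{equation}\label{eq:rho}
C(T)\le\rho\,\frac{|E|\beta T}{\alpha}+c_0n\qquad\text{for all } T\ge0 .
\end{equation}

\begin{theo}\label{th:tradeoff}
The pair $(\rho,\gamma)$ is achievable if and only if
\[
\rho\ge1,\qquad\gamma\ge1,\qquad\rho\gamma\ge2 .
\]
Every achievable pair is achieved by some Protocol $\A_v$. The pair $(1,2)$ is achieved with $f=0$.
\end{theo}
\begin{proof}
Suppose that the three inequalities hold, and put $v=\beta(\min\{\rho,2\}-1)$. Then \eqref{eq:upper} gives \eqref{eq:rho}. Moreover,
\[
\frac{D}{\beta+v}=\frac{2T^{\ast}}{\min\{\rho,2\}}\le\gamma T^{\ast},
\]
so Theorem \ref{th:time} gives the required time.

Conversely, let $(\rho,\gamma)$ be achievable. Theorem \ref{th:rate} gives $\rho\ge1$. Two agents at distance $D$ need time at least $(D-\alpha)/(2\beta)$ to come within $\alpha$ of each other. Letting $D\to\infty$ gives $\gamma\ge1$.

Finally, fix $D$ and apply Theorem \ref{th:deadline} and \eqref{eq:rho} on $G_r$, with $T=\gamma T^{\ast}+f(2)$. As $r\to\infty$ we have $n/|E|\to0$, and therefore
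\[
D\le\rho\beta T=\frac{\rho\gamma}{2}D+\rho\beta f(2).
\]
Letting $D\to\infty$ gives $\rho\gamma\ge2$.
\end{proof}

\section{Examples}\label{sec:example}
Take two agents that start inside, with $\alpha=\beta=1$. Under Protocol I, both update at times $0,1,2,\dots$. Under Protocol $\A_0$, agent $a_1$ updates at $0,1,3,5,\dots$ and agent $a_2$ at $0,2,4,\dots$. After the start, each agent waits twice as long as before, and it knows the input of the other during the first half of the wait.

Next, take the six-agent tree simulated in \cite[Section VII]{SCP}. There $|E|=5$, $D=6$, $\alpha=0.6$ and $\beta=1$, and the reported optimal cost up to $2T^{\ast}=6$ is $95$. By Theorem \ref{th:cost}, Protocol $\A_0$ meets the same deadline with at most $50+12=62$ updates. The variant in Remark \ref{rem:ties} needs at most $68$ when $\eta$ is small. These two numbers are proved bounds, not simulation results. Table \ref{tab} compares the general guarantees.

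\begin{table}[h]
\caption{Long-run update rate and guaranteed $\alpha$-consensus time}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Protocol & Rate & Time\\
\midrule
I of \cite{SCP} & $2|E|\beta/\alpha$ & $2T^{\ast}$\\
$\A_0$ & $|E|\beta/\alpha$ & $2T^{\ast}$\\
$\A_\beta$ & at most $2|E|\beta/\alpha$ & $T^{\ast}+(\delta+1)\alpha/(2\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conclusion}
Among safe protocols, the update rate of the max-min protocol of \cite{SCP} can be improved by a factor of exactly two on every connected graph, with the same deadline. Up to an additive time depending on the diameter, the same factor can instead be spent on speed, or divided between the two along the curve $\rho\gamma=2$.

Two questions remain open here. For $\gamma<2$, we do not know whether this curve can be attained without the additive term, as the original problem of \cite{SCP} would require. On irregular graphs, Theorem \ref{th:promise} is weaker than Theorem \ref{th:rate}, and the exact rate with general promises is not determined.

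\section*{Appendix}

\subsection*{A.~Proof of Lemma \ref{lem:safe}}
Fix an update of $a_i$ at time $t$ with input $u$. For $s\in[t,t']$ define
\begin{align*}
\hat z(s)&=n_i\big(x_i(t)+u(s-t)-\bar x(s)\big),\\
z^{\pm}(s)&=\hat z(s)\pm\beta\,\omega(s).
\end{align*}
Then $z^{\pm}(t)=z_i(t)$. Every admissible continuation of the neighbours gives $z^-\le z_i\le z^+$ on $[t,t']$.

Let $u_j$ be the constant input announced by $a_j$. The functions $z^\pm$ are continuous and piecewise affine, with slopes
\[
\sum_{j:\,s<\tau_j}(u-u_j)+\sum_{j:\,s>\tau_j}(u\pm\beta).
\]
Since $|u_j|\le\beta$, the function $z^+$ is convex and $z^-$ is concave. If $u=-\beta$, then $z^+$ is nonincreasing. If $u=\beta$, then $z^-$ is nondecreasing. As $t'\le t^{\ast}$, we also have
\begin{equation}\label{eq:budget}
(\beta+v)\,\omega(s)\le\alpha,\qquad s\in[t,t'].
\end{equation}

\textit{Case 1: $|z_i(t)|\le\alpha$.} If $x_i(t')\le\xi$, then \eqref{eq:band} gives $\hat z(t')\le v\,\omega(t')$, and \eqref{eq:budget} gives $z^+(t')\le\alpha$. If $x_i(t')>\xi$, then the input is saturated at $u=-\beta$, so $z^+(t')\le z_i(t)\le\alpha$. In both cases, convexity gives $z^+\le\alpha$ on $[t,t']$. By symmetry, $z^-\ge-\alpha$ on $[t,t']$. The update is therefore safe.

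\textit{Case 2: $z_i(t)<-\alpha$.} Here $u=\beta$, so $z_i$ is nondecreasing on $[t,t']$ under every admissible continuation. The function $\hat z+v\omega$ is negative at $t$, and each of its zeros satisfies \eqref{eq:stop}. Hence
\begin{equation}\label{eq:below}
\hat z(s)\le-v\,\omega(s),\qquad s\in[t,t'].
\end{equation}
It follows that $z^+\le(\beta-v)\omega\le\alpha$ on $[t,t']$. Thus $z_i$ cannot leave $[-\alpha,\alpha]$ after entering it, and the update is safe.

If the update is short, then equality holds in \eqref{eq:below} at $t'$, and $\omega(t')<h$. Therefore
\begin{equation}\label{eq:strict}
z^-(t')>-\alpha .
\end{equation}
So $a_i$ is inside at $t'$, and all its later updates fall under Case 1. The case $z_i(t)>\alpha$ is symmetric.

Finally, $\omega(s)\le n_i(s-t)$ gives $t^{\ast}-t\ge h/n_i$. \hfill$\square$

\subsection*{B.~Intermediate results for the proof of Theorem \ref{th:time}}
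\begin{lemma}\label{lem:hull}
Under Protocol $\A_v$, every announced piece of trajectory lies in $[m,M]$.
\end{lemma}
\begin{proof}
We use induction over the updates. At an update of $a_i$, the numbers $x_i(t)$, $\bar x(t')$ and $c_i$ lie in $[m,M]$. In step 2a, $\xi$ lies between $\bar x(t')$ and $c_i$, and $x_i(t')$ lies between $x_i(t)$ and $\xi$. In step 2b, $x_i(t')$ lies between $x_i(t)$ and $\bar x(t')$, by \eqref{eq:below} or its mirror image. The piece is affine, so all of it lies in $[m,M]$.
\end{proof}

\begin{lemma}\label{lem:flood}
Every update of Protocol $\A_v$ satisfies $t'\le t+2h$. Every update with $t'>\delta h$ uses $c_i=(m+M)/2$.
\end{lemma}
\begin{proof}
At every stage, neighbours satisfy
\begin{equation}\label{eq:lip}
|\tau_i-\tau_j|\le h .
\end{equation}
Indeed, this holds initially, and an update of $a_i$ increases $\tau_i$ to a value $t'$ with $t'-\tau_j\le\omega(t')\le h$. Just before this update we have $\tau_i=t$. Hence $\tau_j\le t+h$ and $t'\le t+2h$.

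If $a_i$ broadcasts $m_i=m$ at time $t$, then each neighbour $a_j$ reads this value at its next update, at time $\tau_j\le t+h$. An agent with initial state $m$ broadcasts it at time $0$. By induction on the distance from that agent, every $a_i$ has $m_i=m$ at some update at a time at most $\delta h$, and keeps this value afterwards. The same holds for $M$. An update with $t'>\delta h$ cannot precede either of these two updates of the same agent.
\end{proof}

\subsection*{C.~Proof of Theorem \ref{th:time}}
Let $c=(m+M)/2$, and define the nonincreasing affine function
\[
U(s)=m+\beta T_v+v\,(T_v-s).
\]
By \eqref{eq:Tv}, we have $(\beta+v)T_v\ge D+v\delta h$. Since $v\le\beta$ and $\delta\ge1$, we also have $\beta T_v\ge D/2+2vh$. Hence
\begin{equation}\label{eq:U}
U(\delta h)\ge M,\qquad U(T_v+2h)\ge c .
\end{equation}

We claim that every piece of trajectory announced at a time $t\le T_v$ lies on or below $U$. We use induction over the updates, starting from $x_j(0)\le M\le U(0)$. At an update of $a_i$ we know that $x_i(t)\le U(t)$. As the piece is affine, it suffices to prove $x_i(t')\le U(t')$.

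If $t'\le\delta h$, this follows from Lemma \ref{lem:hull} and \eqref{eq:U}. If $u=-\beta$, it follows from $v\le\beta$. Assume therefore that $t'>\delta h$ and $u>-\beta$. The induction hypothesis gives
\[
x_j\big(\min\{t',\tau_j\}\big)\le U(t')+v\,(t'-\tau_j)^+,\qquad j\in S_i .
\]
Averaging over $j$, we obtain
\begin{equation}\label{eq:maxprinciple}
\bar x(t')-\frac{v\,\omega(t')}{n_i}\le U(t').
\end{equation}
In step 2b we must have $z_i(t)<-\alpha$. By \eqref{eq:below}, $x_i(t')$ is then at most the left-hand side of \eqref{eq:maxprinciple}. In step 2a, the condition $u>-\beta$ gives
\[
x_i(t')\le\xi\le\max\Big\{c_i,\ \bar x(t')-\frac{v\,\omega(t')}{n_i}\Big\}.
\]
By Lemma \ref{lem:flood} and \eqref{eq:U}, $c_i=c\le U(T_v+2h)\le U(t')$. Together with \eqref{eq:maxprinciple}, this proves the claim. In particular,
\begin{equation}\label{eq:top}
x_j(T_v)\le m+\beta T_v\qquad\text{for all } j .
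\end{equation}

Suppose that $z_i(T_v)<-\alpha$. By \eqref{eq:inv} and continuity, $z_i<-\alpha$ on all of $[0,T_v]$. So $a_i$ has applied the input $\beta$ throughout, and $x_i(T_v)\ge m+\beta T_v$. Then \eqref{eq:top} gives $z_i(T_v)\ge0$, a contradiction. The protocol is symmetric under $x\mapsto-x$, so $z_i(T_v)>\alpha$ is also impossible. All agents are thus inside at $T_v$, and they stay inside by Lemma \ref{lem:safe}. \hfill$\square$

\subsection*{D.~Intermediate results for the proofs of Theorems \ref{th:deadline} and \ref{th:promise}}
Fix $T\ge0$ and a weakly safe execution. At each stage of the execution, define
\[
g_j=\sup_{x\in\mathcal X_j}x(T),\qquad \ell_j=\inf_{x\in\mathcal X_j}x(T).
\]
Initially, $g_j=x_j(0)+\beta T$ and $\ell_j=x_j(0)-\beta T$. These numbers change only at updates of $a_j$, where $g_j$ cannot increase and $\ell_j$ cannot decrease. After all updates in $[0,T]$, both equal $x_j(T)$.

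\begin{lemma}\label{lem:envelope}
If $z_i(0)\ge-\alpha$, then $(Lg)_i\ge-\alpha$ after each update of $a_i$. If $z_i(0)\le\alpha$, then $(L\ell)_i\le\alpha$ after each update of $a_i$.
\end{lemma}
\begin{proof}
Let $z_i(0)\ge-\alpha$ and $\epsilon>0$. For each $j\in S_i$, choose a trajectory in $\mathcal X_j$ whose value at $T$ exceeds $g_j-\epsilon$. Take the trajectory in $\mathcal X_i$ given by Definition \ref{def:weak}. The resulting $z_i$ is continuous, starts at or above $-\alpha$ and satisfies \eqref{eq:inv}. It therefore never falls below $-\alpha$. Hence
\[
-\alpha\le n_ig_i-\sum_{j\in S_i}(g_j-\epsilon).
\]
Now let $\epsilon\to0$. The second statement is symmetric.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\Gamma$ be a simple undirected graph with degrees $d_i$ and Laplacian $L_\Gamma$, and let $b$ be a real vector indexed by its nodes. Suppose that a vector $y$ starts at $0$ and is changed in $K$ steps. Each step adds a nonnegative amount to one coordinate $y_i$, after which $(L_\Gamma y)_i\le b_i$. Then the final vector satisfies
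\[
\Big(\sum_i\sqrt{d_i}\;y_i\Big)^2\le2K\,b^{\top}y .
\]
\end{lemma}
\begin{proof}
Let $F(y)=b^\top y-\frac12y^\top L_\Gamma y$. If a step adds $\theta\ge0$ to coordinate $i$ and produces $y'$, then
\[
F(y')-F(y)=\theta\big(b_i-(L_\Gamma y')_i\big)+\tfrac12d_i\theta^2\ge\tfrac12d_i\theta^2 .
\]
Let step $k$ add $\theta_k$ to coordinate $i_k$. Since $F(0)=0$ and $L_\Gamma$ is positive semidefinite, the final vector satisfies
\[
\sum_{k=1}^K d_{i_k}\theta_k^2\le2F(y)\le2\,b^\top y .
\]
Also, $\sum_k\sqrt{d_{i_k}}\,\theta_k=\sum_i\sqrt{d_i}\,y_i$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection*{E.~Proof of Theorem \ref{th:deadline}}
Let $N=r^2$, and take $r$ so large that $\kappa=1-3\alpha/(rD)$ is positive. Put
\[
H=D+\beta T-x_1(T).
\]
Since $x_1(T)\le\beta T$, we have $H\ge D$.

\textit{1) Constraints on the clique.} For $j\in Q$, let $y_j=D+\beta T-g_j$. This vector starts at $0$, and an update of $a_j$ adds a nonnegative amount to $y_j$. Let $L_Q$ be the Laplacian of the complete graph on $Q$. Then
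\[
(L_Qy)_i=\begin{cases}-(Lg)_i,& i\in Q\setminus B,\\ -(Lg)_i+g_i-g_1,& i\in B.\end{cases}
\]
Every $i\in Q$ has $z_i(0)\ge0$, so Lemma \ref{lem:envelope} applies to it. At every stage, $g_i\le D+\beta T$ and $g_1\ge x_1(T)$, so $g_i-g_1\le H$. Hence Lemma \ref{lem:energy} applies to the $K\le C(T)$ updates of the clique in $[0,T]$, with $b_i=\alpha$ on $Q\setminus B$ and $b_i=\alpha+H$ on $B$. For the final vector $y$ and $Y=\sum_{j\in Q}y_j$, it gives
\begin{equation}\label{eq:en}
(N-1)Y^2\le2K\Big(\alpha Y+H\sum_{j\in B}y_j\Big).
\end{equation}

\textit{2) The final vector.} Let $w_j=x_j(T)-x_1(T)$, so that $y_j=H-w_j$. Since $z_1(T)=-\sum_{j\in B}w_j$, we have $|\sum_{j\in B}w_j|\le\alpha$. In particular,
\begin{equation}\label{eq:B}
\sum_{j\in B}y_j\le rH+\alpha .
\end{equation}
For $i\in B$, we have
\[
z_i(T)=(N+1)w_i-\sum_{j\in Q}w_j\ge-\alpha .
\]
Averaging over $i\in B$ gives
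\[
\sum_{j\in Q}w_j\le\alpha+\frac{(N+1)\alpha}{r}\le3r\alpha .
\]
Therefore
\begin{equation}\label{eq:Y}
Y\ge NH-3r\alpha\ge\kappa NH>0 .
\end{equation}

\textit{3) The count.} Divide \eqref{eq:en} by $2KY^2$, and use \eqref{eq:B}, \eqref{eq:Y}, $H\ge D$ and $\kappa\le1$. This yields
\begin{align*}
\frac{N-1}{2K}&\le\frac{\alpha}{\kappa NH}+\frac{r+\alpha/H}{\kappa^2N^2}\\
&\le\frac{\alpha}{\kappa^2ND}\Big(1+\frac{D}{\alpha r}+\frac1{r^2}\Big).
\end{align*}
Hence
\[
C(T)\ge\binom N2\,\frac D\alpha\cdot\frac{\big(1-3\alpha/(rD)\big)^2}{1+D/(\alpha r)+1/r^2}.
\]
As $r\to\infty$, both the last factor and $\binom N2/|E|$ tend to $1$. Neither depends on $\beta$ or $T$, which proves the theorem. \hfill$\square$

\subsection*{F.~Proof of Theorem \ref{th:promise}}
Assume $T>0$, and let $y_j=2\beta T-(g_j-\ell_j)$. Each $y_j$ starts at $0$, changes only at updates of $a_j$, never decreases, and equals $2\beta T$ after all updates in $[0,T]$. By Lemma \ref{lem:envelope}, after each update of $a_i$,
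\[
(Ly)_i=(L\ell)_i-(Lg)_i\le2\alpha .
\]
Lemma \ref{lem:energy}, with $\Gamma=G$, $b_i=2\alpha$ and $K=C(T)$, gives
\[
4\beta^2T^2\Big(\sum_i\sqrt{n_i}\Big)^2\le8\,n\,\alpha\beta T\,C(T).
\]
This is the stated bound. If all degrees equal $d$, then $(\sum_i\sqrt{n_i})^2/(2n)=nd/2=|E|$. \hfill$\square$

\end{document}
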